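# Limits of the Kernel Generalized Variance as a Contrast for Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Fukumizu, Bach and Jordan proposed to estimate the effective subspace of a regression by minimizing a determinant, the kernel generalized variance, and left the consistency of this estimator open. We give a negative answer for the estimator as they wrote it, with one Gaussian kernel width and one regularization constant. We construct a three-class problem in the plane, with a unique effective direction, in which no choice of these two parameters yields consistency, even if it is made by an oracle. The predictor in this example has singular components; a variant with a bounded density defeats every fixed width under the usual vanishing regularization. We then determine the rate of convergence in the standardized isotropic Gaussian linear model, for a fixed width and a normalized regularization constant $\lambda_n\to0$ satisfying $\lambda_n\ge n^{-a}$ with $a<1/2$. The estimator is $\sqrt n$-consistent if and only if the correlation is below $1/2$. Above this threshold its error has order $n^{-1/2}\lambda_n^{-\kappa+o(1)}$, with an explicit exponent $\kappa$ that grows as the noise decreases. Holding the regularization of the response fixed, while that of the predictor vanishes slowly, restores consistency for bounded predictors with a density, and the $\sqrt n$ rate in the Gaussian model.

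## 1. Introduction

In dimensionality reduction for regression, one looks for a subspace $S$ such that a response $Y$ depends on a vector $X$ only through the projection $U$ of $X$ onto $S$. Fukumizu, Bach and Jordan (2003) characterized such an *effective subspace* as a minimizer of a conditional covariance operator on a reproducing kernel Hilbert space. They measured the size of the operator by a regularized determinant, and called the resulting method kernel dimensionality reduction (KDR).

This determinant is the *kernel generalized variance* (KGV) of Bach and Jordan (2002), who showed that it approximates mutual information near independence. KDR uses it as a surrogate for mutual information under strong dependence as well, without restricting the distribution of $X$ or the regressor. The first open problem stated by its authors is whether the estimator converges to the effective subspace.

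Later theory took a different route. Fukumizu, Bach and Jordan (2009) replaced the determinant by a trace. They proved consistency under regularity conditions when the normalized regularization constant satisfies $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. Chen et al. (2017) treated variable selection with the trace. For the normalized operator underlying the KGV, Fukumizu, Bach and Gretton (2007) proved convergence under a compactness assumption, and Fukumizu et al. (2008) identified its squared Hilbert–Schmidt norm with the mean square contingency. The closest negative result is that of Liu and Ruan (2024), who showed that maximizing the Hilbert–Schmidt independence criterion can miss relevant variables. That criterion is not derived from a characterization of conditional independence. To our knowledge, the problem for the determinant has remained open.

In this paper we establish two limits on the method. The first concerns consistency. We give a single three-class problem on which KDR fails simultaneously for all values of its tuning parameters.

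The second concerns accuracy in the isotropic Gaussian linear model, where KDR is consistent. For a fixed kernel width, and over essentially the range of regularization used by Fukumizu, Bach and Jordan (2009), we obtain the limiting distribution of the estimator. It has the parametric rate exactly when the predictor explains less than one quarter of the variance of the response. For stronger signals we find the exact exponent of the loss.

The paper is organized as follows. Section 2 defines the estimator. Section 3 presents the classification example, and Section 4 treats the Gaussian model. Section 5 studies a modification of the contrast, and Section 6 concludes. All proofs are given in the Appendix.

## 2. Dimensionality reduction with the kernel generalized variance

We observe an i.i.d. sample of size $n$ from $(X,Y)$, with $X\in\mathbb R^m$ and $m\ge2$. The effective subspace is known to be one-dimensional. A unit vector $b$ is an *effective direction* if $Y\perp\!\!\!\perp X\mid b^TX$. Directions are identified up to sign.

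We use the kernel $k(x,x')=\exp(-\|x-x'\|^2/\sigma^2)$, and write $\mathcal H$ for its Hilbert space on $\mathbb R$. Let $\hat K_Y$ and $\hat K_b$ be the centered Gram matrices of $Y$ and $U=b^TX$. For a regularization constant $\varepsilon>0$, put

$$\lambda=\varepsilon/n,\qquad \hat R_Y=\hat K_Y(\hat K_Y+\varepsilon I)^{-1},\qquad \hat R_b=\hat K_b(\hat K_b+\varepsilon I)^{-1}.$$

The contrast in Eq. (24) of Fukumizu, Bach and Jordan (2003) is

$$\mathrm{KGV}_n(b)=\frac{\det\big[(\hat K_Y+\varepsilon I)^2-\hat K_Y\hat R_b^2\hat K_Y\big]}{\det(\hat K_Y+\varepsilon I)^2}=\det\big(I-\hat R_Y\hat R_b^2\hat R_Y\big).\tag{1}$$

The KDR estimator $\hat b_n$ is any measurable global minimizer of Eq. (1) on the unit sphere. Local optima therefore play no part in our results.

## 3. A classification problem on which no tuning succeeds

Divide $[0,1]$ into $3N$ intervals of length $\delta=1/(3N)$, and assign them the types $0,1,2,0,1,2,\ldots$ in order. The response has classes $0,1,2$, coded by the standard basis of $\mathbb R^3$. Given $X=(X_1,X_2)$, the class is $0$ if $X_1$ has type $0$. If $X_1$ has type $j\in\{1,2\}$, the class is $j$ with probability $2/3$ and $3-j$ otherwise.

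To generate $X$, we fix a large number $L$ and choose one of the intervals, $I$, uniformly at random. We consider two distributions.

* **Distribution A.** If $I$ has type $0$, then $X$ is uniform on $I\times\{L\}$. Otherwise, $X$ is uniform on $I\times[0,1]$ with probability $1/1000$, and equals (midpoint of $I$, $0$) with the remaining probability.
* **Distribution B.** If $I$ has type $0$, then $X$ is uniform on $I\times[L,L+1]$. Otherwise it is uniform on $I\times[0,1]$.

In both cases $b_0=(1,0)^T$ is effective. No other direction is effective: on two adjacent rectangles of types 1 and 2, the conditional probability of class 1 takes different constant values on the two sides of a vertical line. Let $b_*=(0,1)^T$, and let

$$\mathcal N=\{(\cos\theta,\sin\theta)^T:|\theta|\le\delta/(L+1)\}.$$

**Theorem 1** *There are constants $N$ and $L$ for which the following statements hold.*

*(a) Under Distribution A, almost surely for all sufficiently large $n$,*

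$$\mathrm{KGV}_n(b_*)<\min_{b\in\mathcal N}\mathrm{KGV}_n(b)\tag{2}$$

*holds simultaneously for all $\sigma>0$ and $\varepsilon>0$. Thus KDR is inconsistent under every rule for choosing $(\sigma,\varepsilon)$, including rules that use the data and the true distribution.*

*(b) Under Distribution B, if $\sigma$ is fixed, $\varepsilon_n\to\infty$ and $\varepsilon_n/n\to0$, then Eq. (2) holds with probability tending to one.*

The reason for the failure is that the determinant multiplies residual variances. Both $b_0$ and $b_*$ identify class 0 without error, so one residual is small in both directions. Its size is set by the cost of approximating the class indicator in $\mathcal H$, which is much lower along $b_*$. The information that distinguishes classes 1 and 2, all of which $b_*$ discards, changes the determinant only by a bounded factor.

## 4. A threshold in the Gaussian linear model

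We now suppose that

$$X\sim N(0,I_m),\qquad Y=\rho X_1+\sqrt{1-\rho^2}\,Z,\qquad 0<\rho<1,\tag{3}$$

where $Z$ is standard normal and independent of $X$. Choose the sign of $\hat b_n$ so that its first coordinate is nonnegative, and let $\hat\beta_n$ consist of its other $m-1$ coordinates. For the normalized least squares estimator, the corresponding vector has asymptotic variance $(1-\rho^2)/(n\rho^2)$ in each coordinate.

Let $H_j$ be the orthonormal Hermite polynomials for the standard normal distribution, and define

$$\psi_0(y,u)=\sum_{j\ge1}\frac{\rho^j}{1-\rho^{2j}}\{H_j(y)-\rho^jH_j(u)\}H_j'(u),\qquad D_\rho=\sum_{j\ge1}\frac{j\rho^{2j}}{1-\rho^{2j}}.\tag{4}$$

With $\xi=\sigma/\sqrt{\sigma^2+8}$, define also

$$\chi(x)=\frac{\operatorname{artanh}(\xi x)}{\operatorname{artanh}\xi},\qquad \kappa=\chi\Big(\frac{\rho}{1+\rho}\Big)-\chi\Big(\frac{1-\rho}{1+\rho}\Big).\tag{5}$$

**Theorem 2** *In the model of Eq. (3), fix $\sigma>0$. Suppose that $\lambda_n\to0$ and $\lambda_n\ge n^{-a}$ for some $a<1/2$. There are numbers $v_\lambda$, depending only on $\lambda,\rho,\sigma$, such that*

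$$\sqrt{n/v_{\lambda_n}}\;\hat\beta_n\ \xrightarrow{d}\ N(0,I_{m-1}).$$

*As $\lambda\to0$, they behave as follows.*

*(a) If $\rho<1/2$, then $v_\lambda\to E[\psi_0(Y,X_1)^2]/D_\rho^2\in(0,\infty)$.*

*(b) If $\rho=1/2$, then $v_\lambda\to\infty$.*

*(c) If $\rho>1/2$, then $v_\lambda=\lambda^{-2\kappa+o(1)}$, where $\kappa>0$.*

For example, take $\sigma=1$ and $\lambda_n=n^{-0.4}$. The error has order $n^{-1/2}$ when $\rho=0.4$, and about $n^{-0.34}$ when $\rho=0.9$.

To see where the threshold comes from, let $r_\rho(y,u)$ be the ratio of the joint density of $(Y,X_1)$ to the product of its marginals. The score associated with mutual information is $\partial_u\log r_\rho$. The dominant part of the KGV score $\psi_0$ is $\partial_ur_\rho$. The two agree to first order near independence. However, the second moment of the latter involves the integral of $r_\rho^3$ under the product measure, and this elementary Gaussian integral is finite only for $\rho<1/2$. The work in the proof is to determine how the kernel regularization truncates it.

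## 5. Extension to separate regularization of the response

In Eq. (1), the same constant regularizes the regression on $U$ and the normalization of $Y$. Let $\tilde b_n$ be the estimator obtained by replacing $\hat R_Y$ with $\hat K_Y(\hat K_Y+n\lambda_0I)^{-1}$, where $\lambda_0>0$ is fixed.

**Theorem 3** *Fix $\sigma>0$ and $\lambda_0>0$.*

*(a) Suppose that $X$ is bounded and has a Lebesgue density, and that there is a unique effective direction. If $\lambda_n\to0$ and $n\lambda_n^4\to\infty$, then $\tilde b_n$ is consistent. If, in addition, $Y$ takes two values, the original estimator $\hat b_n$ is consistent.*

*(b) Under the assumptions of Theorem 2, $\tilde b_n$ is $\sqrt n$-consistent for every $\rho\in(0,1)$.*

Part (a) follows the strategy used for the trace by Fukumizu, Bach and Jordan (2009). It shows that an example of the kind in Theorem 1(b) needs at least three classes.

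## 6. Conclusion

The characterization of conditional independence by covariance operators does not make the estimator in Eq. (1) consistent, however its two parameters are chosen. In the isotropic Gaussian model, under the vanishing regularization of Theorem 2, its efficiency relative to least squares is zero as soon as $\rho\ge1/2$. Theorem 3 traces the failures under Distribution B and in the Gaussian model to the vanishing regularization of the response.

Several questions remain. We have not optimized the constants in Theorem 1, and the excluded neighborhood is small. We do not know whether a distribution with a density can defeat all tuning rules at once. Theorem 2 also leaves open the rate when the kernel width varies with $n$, or when $\lambda_n$ has order $n^{-1/2}$ or smaller.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

We give $\mathbb R^n$ the inner product $\langle y,z\rangle_n=y^Tz/n$, and write $\hat T_b=\hat K_b/n$. For a centered vector $y$, the ridge regression identity is

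$$\langle y,(I-\hat R_b)y\rangle_n=\min_{f\in\mathcal H,\ t\in\mathbb R}\big\{\|y-t-f(U)\|_n^2+\lambda\|f\|_{\mathcal H}^2\big\}.\tag{6}$$

We assume that all class frequencies lie in $[1/4,1/2]$, which holds eventually almost surely. We also take $\delta\le1/4$. For $b\in\mathcal N$ we have $|b^TX-X_1|\le2\delta$, so the projections lie in an interval of length 2. Until the proof of part (b), the letters $c,C$ denote positive absolute constants. In particular, they do not depend on $\delta,L,\sigma,\varepsilon$ or $n$.

Let $\bar\sigma=\max(1,\sigma)$ and $\tilde\lambda=\lambda\bar\sigma^2$. Let $\mathcal Y$ be the two-dimensional space of centered vectors that are constant on classes. The matrix $\hat K_Y/n$ vanishes on $\mathcal Y^\perp$. Its eigenvalues on $\mathcal Y$ lie between $1/4$ and $1/2$ times $1-e^{-2/\sigma^2}$. Hence the nonzero eigenvalues $r_-\le r_+$ of $\hat R_Y$ satisfy $r_+\le2r_-$ and $1-r_-\le C\tilde\lambda$.

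Let $0<\alpha_b\le\alpha_b'\le1$ be the eigenvalues of the compression of $I-\hat R_b$ to $\mathcal Y$. If $A$ is the compression of $\hat R_b^2$, then $\mathrm{KGV}_n(b)=\det(I-A^{1/2}\hat R_Y^2A^{1/2})\ge\det(I-A)$. Since $\hat R_b^2\le\hat R_b$, we obtain

$$\mathrm{KGV}_n(b)\ge\alpha_b\alpha_b'.\tag{7}$$

Let $e\in\mathcal Y$ be the standardized indicator of class 0, and put $a_*=\langle e,\hat R_{b_*}e\rangle_n$. Then $\|\hat R_Y\hat R_{b_*}e\|_n\ge r_-a_*$, so

$$\mathrm{KGV}_n(b_*)\le1-r_-^2a_*^2\le C\tilde\lambda+2(1-a_*).\tag{8}$$

We need two approximation lemmas. Call the sample *$d$-spread* if, for each $b\in\mathcal N$, no union of $d$ closed intervals of length $1/(48d)$ contains the projections of more than half of the points of class 0.

**Lemma 4** *If the sample is $d$-spread for some $d\ge1$, and $b\in\mathcal N$ satisfies $\alpha_b\le10^{-8d}$, then $\lambda(\sigma^2d/49)^d\le4\alpha_b$.*

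**Proof** Take a unit eigenvector $y\in\mathcal Y$ for $\alpha_b$, with class values $y_0,y_1,y_2$, and let $(f,t)$ attain Eq. (6). Call an observation good if its residual is at most $3\sqrt{\alpha_b}$ in absolute value. At most $n/9$ observations are not good. Thus more than half of class 0 is good, and a greedy selection gives $d$ good points of class 0 whose projections are at least $1/(48d)$ apart. Since $y$ has variance one, $|y_j-y_0|\ge1$ for some $j$. Let $u$ be the projection of a good point of class $j$.

Interpolate $f+t-y_0$ at the $d$ selected projections. The sum of the absolute values of the Lagrange polynomials at $u$ is at most

$$\sum_{i=1}^d\frac{(96d)^{d-1}}{(i-1)!(d-i)!}=\frac{(192d)^{d-1}}{(d-1)!}\le522^d.$$

The reproducing property gives $|f^{(d)}|\le\|f\|_{\mathcal H}\,\sigma^{-d}\sqrt{(2d)!/d!}$. The interpolation remainder is therefore at most $2^d\sup|f^{(d)}|/d!\le\|f\|_{\mathcal H}(7/(\sigma\sqrt d))^d$. Consequently

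$$1\le3\sqrt{\alpha_b}\,(1+522^d)+\|f\|_{\mathcal H}\big(7/(\sigma\sqrt d)\big)^d.$$

The first term is below $1/2$, and $\lambda\|f\|_{\mathcal H}^2\le\alpha_b$. ■

**Lemma 5** *Let $L\ge36$. For any $d\ge1$ distinct points of $[0,1]$, there is $g\in\mathcal H$ that vanishes at these points and satisfies*

$$g(L)=1,\qquad \sup_{[0,1]}|g|\le(2/L)^d,\qquad \|g\|_{\mathcal H}^2\le9+(4\sigma^2d/L)^d.$$

**Proof** The norm of $\mathcal H$ is translation invariant. The standard orthonormal basis of $\mathcal H$ (Steinwart et al., 2006) gives

$$\|u^je^{-u^2/\sigma^2}\|_{\mathcal H}^2=j!\,(\sigma^2/2)^j\le(\sigma^2d)^j\qquad(0\le j\le d).\tag{9}$$

Denote the points by $u_1,\ldots,u_d$. If $\sigma^2d>L$, take

$$g(u)=k(u,L)\prod_{i=1}^d\frac{u-u_i}{L-u_i}.$$

The bound on $[0,1]$ is immediate. Expansion in powers of $u-L$ gives $\|g\|_{\mathcal H}\le(1+2\sigma\sqrt d/L)^d\le(2\sigma\sqrt{d/L})^d$.

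If $\sigma^2d\le L$, let $p$ be the polynomial of degree less than $d$ that interpolates $e^{(2uL-L^2)/\sigma^2}$ at the points, and put $g_1=p(u)e^{-u^2/\sigma^2}$. Newton's interpolation formula and Eq. (9) give

$$\|g_1\|_{\mathcal H}\le e^{(2L-L^2)/\sigma^2}\sum_{j<d}\frac{(2L/\sigma^2)^j(1+\sqrt L)^j}{j!}\le e^{-L^2/(2\sigma^2)}\le e^{-dL/2}.$$

The function $k(\cdot,L)-g_1$ vanishes at the points and is bounded by $2e^{-dL/2}$ on $[0,1]$. Its norm is at most $3/2$, and its value at $L$ is at least $1/2$. Divide it by that value. ■

**Proof of Theorem 1(a)** Put $d_n=\lfloor n/1000\rfloor$. The following properties hold eventually almost surely, on an event that does not depend on $(\sigma,\varepsilon)$.

(i) In each class, the empirical distribution function of $X_1$ is within $4\delta$ of the uniform one. This follows from the Glivenko–Cantelli theorem, because the population distribution functions agree with the uniform one at multiples of $3\delta$.

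(ii) Outside class 0, at least half of the observations have $X_2=0$, and $X_2$ takes at most $d_n$ distinct values.

(iii) For every $b$, we have $\alpha_b'\ge1/2$. Indeed, for the standardized indicator of class 1, Eq. (6) is at least the variance within the atoms of $X$, which tends to $(2/3)(999/1000)$.

(iv) The sample is $d$-spread for all $d\le d_n$. To see this, divide $[0,1]$ into $24d$ equal cells. In class 0 the projection is $X_1\cos\theta+L\sin\theta$, so $d$ intervals of length $1/(48d)$ correspond to values of $X_1$ in at most $2d$ cells. Such a union of cells has conditional probability at most $1/4$. By Hoeffding's inequality, it contains more than half of the class with probability at most $e^{-n/32}$. There are at most $2^{1+24d_n}$ unions to consider, so the Borel–Cantelli lemma applies.

Fix $b\in\mathcal N$ and a unit vector $y\in\mathcal Y$. Let $\nu$ be the signed measure that assigns to each projected observation $1/n$ times its entry in $y$. Its total mass is zero, and by (i) its distribution function is bounded by $6\delta$. On an interval of length 2 containing $x$, the total variation of $k(x,\cdot)$ is at most $8/\bar\sigma^2$. Integration by parts yields

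$$\|\hat T_by\|_n\le C\delta/\bar\sigma^2,\qquad \|\hat R_by\|_n\le C\delta/\tilde\lambda.\tag{10}$$

*Case 1: $\tilde\lambda\ge\sqrt\delta$.* By Eq. (10),

$$1-\mathrm{KGV}_n(b)\le\operatorname{tr}(\hat R_Y\hat R_b^2\hat R_Y)\le Cr_-^2\delta^2/\tilde\lambda^2.$$

Let $\Delta=\|k(\cdot,L)-k(\cdot,0)\|_{\mathcal H}$, so that $\Delta^2\ge c/\bar\sigma^2$. Every $k(\cdot,X_2)$ is within $\Delta$ of $k(\cdot,0)$, which gives $\|\hat T_{b_*}\|\le\Delta^2$. By (ii), the averages of $k(\cdot,X_2)$ inside and outside class 0 are at least $\Delta/2$ apart. Thus $\langle e,\hat T_{b_*}e\rangle_n\ge c\Delta^2$, and

$$a_*\ge\frac{c\Delta^2}{\Delta^2+\lambda}\ge\frac{c}{1+\tilde\lambda}.$$

Since $\delta(1+\tilde\lambda)/\tilde\lambda\le2\sqrt\delta$, the first inequality of Eq. (8) proves Eq. (2) when $\delta$ is small enough.

*Case 2: $\tilde\lambda<\sqrt\delta$.* For $f\in\mathcal H$, Eq. (10) gives

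$$\langle y,f(U)\rangle_n^2\le\|f\|_{\mathcal H}^2\langle y,\hat T_by\rangle_n\le C\delta\|f\|_{\mathcal H}^2/\bar\sigma^2.$$

In Eq. (6), either the residual norm is at least $1/2$ or $\langle y,f(U)\rangle_n\ge1/2$. Hence $\alpha_b\ge c\min(1,\tilde\lambda/\delta)$, and so $\tilde\lambda\le C\sqrt\delta\,\alpha_b$. We claim that, for $L\ge2\cdot10^4$,

$$1-a_*\le C(\tilde\lambda+\alpha_b/L).\tag{11}$$

We use the function $g$ of Lemma 5 to fit the indicator of class 0 in Eq. (6). Let $d$ be the largest integer in $[0,d_n]$ such that $\alpha_b\le10^{-8d}$. If $d=0$, then $\alpha_b>10^{-8}$, and Lemma 5 with one point gives $1-a_*\le C(L^{-2}+\tilde\lambda)$, which suffices. If $d\ge1$, we use $d$ points. Lemma 4 then bounds the penalty:

$$\lambda\|g\|_{\mathcal H}^2\le9\lambda+4\alpha_b(196/L)^d\le C(\tilde\lambda+\alpha_b/L).$$

When $d<d_n$, we have $\alpha_b>10^{-8(d+1)}$, so the squared error is at most $(2/L)^{2d}\le C\alpha_b/L$. When $d=d_n$, property (ii) allows the points to include all observed values of $X_2$ outside class 0, and the error is zero. This proves Eq. (11).

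Eqs. (8) and (11) give $\mathrm{KGV}_n(b_*)\le C(\sqrt\delta+1/L)\alpha_b$, whereas Eq. (7) and (iii) give $\mathrm{KGV}_n(b)\ge\alpha_b/2$. Eq. (2) follows for all sufficiently large $N$ and $L$. ■

**Proof of Theorem 1(b)** Constants may now depend on $\sigma$ and $L$. Put $K=\log(1/\lambda)/\log\log(1/\lambda)$, so that $K\to\infty$ and $K=O(\log n)$. We use the fact that a centered empirical average of a bounded variable times the indicator of a half-plane is $O_P(n^{-1/2})$, uniformly over half-planes (van der Vaart and Wellner, 1996).

In class 0, the density of $b^TX$ is at most 4 for $b\in\mathcal N$. Therefore, with probability tending to one, the sample is $d$-spread for $d=\lceil2K\rceil$. For this $d$ we have $\lambda(\sigma^2d/49)^d=\lambda^{-1+o(1)}>4$ eventually. Lemma 4 implies that $\alpha_b>10^{-17K}$ throughout $\mathcal N$.

Next let $y$ be the standardized indicator of class 1, and let $\zeta$ be the vector of values of $1\{\text{class }1\}-P(\text{class }1\mid X)$. The minimum in Eq. (6) is at most one. Hence its minimizer $f+t$ has supremum and total variation $O(\lambda^{-1/2})$ on the interval containing the projections. Integration by parts gives $\langle\zeta,f(U)+t\rangle_n=O_P((n\lambda)^{-1/2})=o_P(1)$, uniformly on $\mathcal N$. But $\langle\zeta,y\rangle_n$ has a positive limit. Thus $\alpha_b'\ge c$, and $\min_{\mathcal N}\mathrm{KGV}_n\ge c\,10^{-17K}$ with probability tending to one.

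For the direction $b_*$, put $j=\lfloor K/8\rfloor$ and

$$B(x)=\sum_{i>j}\binom{2j+1}{i}x^i(1-x)^{2j+1-i},\qquad g(u)=B(u/L)\,e^{-u^2/\sigma^2}\sum_{i\le j}\frac{(u/\sigma)^{2i}}{i!}.$$

We have $B(x)+B(1-x)=1$, and $|B(x)|\le(8/L)^j$ for $|x|\le1/L$. On $[0,L+1]$, the factor multiplying $B(u/L)$ tends to one faster than any exponential in $j$. So $g(X_2)$ approximates the indicator of class 0 within $O((8/L)^j)$. Its polynomial factor has degree $4j+1$, and Eq. (9) gives $\|g\|_{\mathcal H}^2\le C^jj^{4j+1}=\lambda^{-1/2+o(1)}$. By Eqs. (6) and (8),

$$\mathrm{KGV}_n(b_*)\le C(8/L)^{2j}+\lambda^{1/2+o(1)}.$$

This is $o(10^{-17K})$ once $L$ exceeds an absolute constant. ■

### A.2 Operators associated with the Gaussian model

From now on, constants may depend on fixed parameters, but not on $n$ or $\lambda\in(0,1)$. We use the known eigenfunctions of the Gaussian kernel (Zhu et al., 1998) and the associated power spaces (Steinwart and Scovel, 2012).

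Let $\gamma$ be the standard normal density, and $L^2=L^2(\gamma)$. Write $x_\pm=(x\pm x')/\sqrt2$ and $w(z)=(1-z)/(1+z)$. The operator $M_z$ defined by $M_zH_j=z^jH_j$ has a kernel $r_z$ given by Mehler's formula:

$$r_z(x,x')\sqrt{\gamma(x)\gamma(x')}=\frac{1}{\sqrt{2\pi(1-z^2)}}\exp\Big\{-\frac{w(z)x_+^2+x_-^2/w(z)}{4}\Big\}.\tag{12}$$

We abbreviate $M=M_\rho$. This is the conditional expectation operator between $Y$ and $X_1$.

Let $\phi_0$ be the square root of the $N(0,\xi)$ density, and put $\phi_j(x)=\phi_0(x)H_j(x/\sqrt\xi)$ and $e_j=\phi_j/\sqrt\gamma$. Rescaling Eq. (12) gives

$$\sum_jz^j\phi_j(x)\phi_j(x')=\frac{1}{\sqrt{2\pi\xi(1-z^2)}}\exp\Big\{-\frac{w(z)x_+^2+x_-^2/w(z)}{4\xi}\Big\}.\tag{13}$$

Taking $z=q:=w(\xi)$ shows that the integral operator $T$ of $k$ on $L^2$ has the orthonormal eigenbasis $e_j$, with eigenvalues $\mu_j=(1-q)q^j$.

Let $\mathcal H^s$ be the space with norm $\|f\|_s^2=\sum_j\mu_j^{-s}\langle f,e_j\rangle^2$. Thus $\mathcal H^0=L^2$ and $\mathcal H^1=\mathcal H$. The function $t(s)=w(q^s)/\xi$ is the inverse of $\chi$. For $s>0$, differentiating Eq. (13) at $z=q^s$ and using the Cauchy–Schwarz inequality gives

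$$|f^{(i)}(x)|\le C\|f\|_s(1+|x|)^ie^{(1-t(s))x^2/4}.\tag{14}$$

Write $|B|_s$ for the norm of an operator $B:\mathcal H^{-s}\to\mathcal H^s$. Such an operator has a smooth kernel, and

$$|\partial_1^i\partial_2^jB(x,x')|\le C|B|_s(1+|x|)^i(1+|x'|)^je^{(1-t(s))(x^2+x'^2)/4}.\tag{15}$$

Four indices will matter:

$$s_0=\chi(w(\rho)),\qquad s_0'=\chi(w(\rho^2)),\qquad s_1=\chi\Big(\frac\rho{1+\rho}\Big),\qquad s_1'=\chi(1/2).$$

Note that $\kappa=s_1-s_0$. The envelope in Eq. (15) is square integrable at $(Y,X_1)$ if $s>s_1$. It is square integrable at $(X_1,X_1)$ if $s>s_1'$.

**Lemma 6** *The entries $M_{ij}=\langle e_i,Me_j\rangle$ are nonnegative, and $M_{jj}\sim Cj^{-1/2}\mu_j^{s_0}$ with $C>0$. If $0\le s<s_0$, then $|M|_s<\infty$. If $0\le s<s_0'$, then $|MBM|_s\le C\|B\|$ for every bounded operator $B$ on $L^2$.*

**Proof** Put $p_\pm=w(\xi w(\rho)^{\pm1})$. Then $p_+=q^{s_0}$ and $p_+>p_-$. Also $p_++p_->0$, because $\xi<1$. The identity $\sum_j\phi_j(x)z^j/\sqrt{j!}=\phi_0(x)e^{zx/\sqrt\xi-z^2/2}$ and Gaussian integration give

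$$\sum_{i,j}M_{ij}\frac{z^iz'^j}{\sqrt{i!j!}}=C\exp\Big\{\frac{p_++p_-}{4}(z^2+z'^2)+\frac{p_+-p_-}{2}zz'\Big\}.$$

All coefficients are therefore nonnegative. Integrating Eq. (13) against Eq. (12) at $\rho$ gives

$$\sum_jM_{jj}z^j=C\{(1-p_+z)(1+p_-z)\}^{-1/2}.\tag{16}$$

The factor $(1+p_-z)^{-1/2}$ is analytic and nonzero on a disc of radius greater than $1/p_+$. The asymptotic formula thus follows from the binomial series of the other factor.

For $s<s_0$, the positive semidefinite matrix $(\mu_i^{-s/2}M_{ij}\mu_j^{-s/2})$ has finite trace, so $|M|_s<\infty$. Applying this to $M^2=M_{\rho^2}$ shows that $M:L^2\to\mathcal H^s$ is bounded for $s<s_0'$. The last assertion follows by duality. ■

Define $\iota:\mathcal H\to L^2$ by $\iota f=f-\int f\gamma$. The covariance operator is $\Sigma=\iota^*\iota$, and the population counterpart of $\hat R_b$ is $R=\iota(\Sigma+\lambda)^{-1}\iota^*$. As $\lambda\to0$, this contraction converges strongly to the projection $\Pi$ onto centered functions.

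**Lemma 7** *For $0\le s\le s'<1$, the norm of $R:\mathcal H^s\to\mathcal H^{s'}$ is at most $C\lambda^{-(s'-s)/2}$. Consequently, $|R^iBR^j|_{s'}\le C\lambda^{-(s'-s)}|B|_s$ for fixed $i,j\ge1$.*

**Proof** Let $S=\lambda(T+\lambda)^{-1}$. Minimizing over the intercept in the population version of Eq. (6) gives

$$R=T(T+\lambda)^{-1}-1\otimes1+\frac{S1\otimes S1}{\langle1,S1\rangle}.\tag{17}$$

The first term satisfies the bound by inspection of its eigenvalues. The computation of Eq. (16) at $\rho=0$ gives $\langle1,e_j\rangle^2\le C\mu_j$. Hence $1\in\mathcal H^{s'}$, which handles the second term. For $|s|<1$, geometric summation on either side of $\mu_j=\lambda$ gives

$$\|S1\|_s^2\le C\sum_j\frac{\lambda^2\mu_j^{1-s}}{(\mu_j+\lambda)^2}\le C\lambda^{1-s}.$$

Since $\langle1,S1\rangle\ge\lambda/2$, the third term has norm at most $2\|S1\|_{s'}\|S1\|_{-s}/\lambda\le C\lambda^{-(s'-s)/2}$. The consequence follows by duality. ■

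### A.3 Asymptotic normality

We define the following operators on $L^2$:

$$W=(I-R^2MR^2M)^{-1}R^2,\qquad Q=MWM,$$
$$F=WMR^2,\qquad G=R^2QR+RQR^2-RQR.$$

Because $\|M\Pi\|=\rho$, we have $\|W\|\le(1-\rho^2)^{-1}$. Put

$$\psi_\lambda(y,u)=\partial_2F(y,u)-\partial_2G(u,u),\qquad v_\lambda=E[\psi_\lambda(Y,X_1)^2]/D_\rho^2.\tag{18}$$

The identity $W=R^2+R^2MR^2MW$ gives $F=F_1+F_2$, where

$$F_1=R^2MR^2,\qquad F_2=R^2M(R^2MW)MR^2.$$

For $0<s<1$, Lemmas 6 and 7 imply

$$|F_1|_s\le\lambda^{-(s-s_0)_+-o(1)},\qquad |F_2|_s+|G|_s\le\lambda^{-(s-s_0')_+-o(1)}.\tag{19}$$

Moreover, the left sides are $O(1)$ for $s<s_0$ and $s<s_0'$, respectively.

As $\lambda\to0$, the operators $F_1$, $F$ and $G$ converge strongly on $L^2$. Their limits are diagonal in the basis $H_j$, with entries $\rho^j$, $\rho^j/(1-\rho^{2j})$ and $\rho^{2j}/(1-\rho^{2j})$ for $j\ge1$, and zero for $j=0$. For small $s>0$ their norms $|\cdot|_s$ are bounded, so their bilinear forms converge on $\mathcal H^{-s}$ by density. By Eq. (14), this space contains the evaluation functionals and their derivatives. We conclude that

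$$\psi_\lambda\to\psi_0\quad\text{and}\quad\partial_2F_1\to\partial_2r_\rho\quad\text{pointwise}.\tag{20}$$

In particular, $\liminf v_\lambda>0$ by Fatou's lemma.

**Proposition 8** *Under the assumptions of Theorem 2, $\sqrt{n/v_{\lambda_n}}\,\hat\beta_n\to N(0,I_{m-1})$ in distribution, with $v_\lambda$ given by Eq. (18).*

**Proof** We normalize by $(\Sigma+\lambda)^{-1/2}$, as in the analysis of ridge regression by Caponnetto and De Vito (2007).

*Step 1: moments.* Let $\bar k_x=k(\cdot,x)-Ek(\cdot,X_1)$ and $\Phi(x)=(\Sigma+\lambda)^{-1/2}\bar k_x$. For each fixed $i$ we have $\|\Phi^{(i)}(x)\|\le C\lambda^{-1/2}$. This norm is also the supremum of $|(\iota f)^{(i)}(x)|$ subject to $\|\iota f\|_0^2+\lambda\|f\|_1^2\le1$. For such $f$ we have $\|\iota f\|_{1/2}\le C\lambda^{-1/2}$, since $1\in\mathcal H^{1/2}$. Hölder's inequality gives $\|\iota f\|_s\le C\lambda^{-s}$ for $0<s<1/2$.

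Let each of $A,A'$ be either $Y$ or $b^TX$, with $\|b\|=1$. Using the uniform bound for one factor and Eq. (14) for the other, we obtain, for fixed $i,j,p$,

$$E\big[(1+\|X\|)^p\|\Phi^{(i)}(A)\|^2\|\Phi^{(j)}(A')\|^2\big]\le C\lambda^{-1-2s}.\tag{21}$$

Choose $s$ so small that $\eta_n=n^{-1/2}\lambda^{-1/2-s}$ satisfies $\eta_n^2=o(n^{-1/2})$.

*Step 2: convergence of the contrast.* Let $\Lambda=\lambda(\Sigma+\lambda)^{-1}$. Let $\hat A_Y$ and $\hat A_b$ be the empirical covariances of $\Phi(Y)$ and $\Phi(b^TX)$, each with $\Lambda$ added, and let $\hat C_b$ be their empirical cross-covariance. The population value of $\hat\Theta(b)=(\hat A_Y,\hat A_b,\hat C_b)$ is $\Theta(b)=(I,I,C_b)$, where

$$C_b=(\Sigma+\lambda)^{-1/2}\iota^*M_{\rho b_1}\iota(\Sigma+\lambda)^{-1/2}$$

and $b_1$ is the first coordinate of $b$. Since $\iota(\Sigma+\lambda)^{-1/2}$ is a contraction into the centered functions, $\|C_b\|\le\rho$. For the same reason, $C_b$ and its derivatives in $b$ are bounded in Hilbert–Schmidt norm, uniformly in $\lambda$.

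By Eq. (21), the centered empirical second moments have expected squared Sobolev norm $O(\eta_n^2)$, of any fixed order, as Hilbert–Schmidt-valued functions on the sphere. The same holds for the empirical means of $\Phi$, whose population values are zero. Sobolev embedding gives

$$\|\hat\Theta-\Theta\|_{C^2}=O_P(\eta_n),\tag{22}$$

and the products of empirical means contribute only $O_P(\eta_n^2)$.

Put $h(x)=x/(x+\lambda)^2$ and $J_n=-\log\mathrm{KGV}_n$. In terms of the empirical covariance operators, cyclic invariance of the determinant gives

$$J_n(b)=-\log\det\big(I-h(\hat\Sigma_{YY})\hat\Sigma_{YU}h(\hat\Sigma_{UU})\hat\Sigma_{UY}\big)=\Psi(\hat\Theta(b)),\tag{23}$$

where

$$\Psi(A,A',B)=-\log\det\big(I-\Gamma(A)B\Gamma(A')B^*\big),\qquad \Gamma(A)=A^{-1}-A^{-1}\Lambda A^{-1}.$$

We have $0\le\Lambda\le I$ and $\rho<1$. The series for the inverse and the logarithm therefore show that the first three derivatives of $\Psi$ are bounded on a Hilbert–Schmidt ball of fixed radius around $\Theta(b)$, uniformly in $b$ and $\lambda$. Hence $\|J_n-\Psi(\Theta)\|_{C^2}=O_P(\eta_n)$.

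Now $\Psi(\Theta(b))=\mathcal J_\lambda(\rho b_1)$, where $\mathcal J_\lambda(z)=-\log\det(I-R^2M_zR^2M_z)$. These functions are analytic and locally uniformly bounded on $|z|<1$. They converge pointwise, and hence with all derivatives, to

$$\mathcal J_0(z)=-\sum_{j\ge1}\log(1-z^{2j}).$$

The limit $\mathcal J_0(\rho b_1)$ is maximized only at $b_1=\pm1$. In the chart $b=(\sqrt{1-\|\beta\|^2},\beta)$, its Hessian at zero is $-2D_\rho I$. Thus $\hat\beta_n\to0$ in probability, and

$$\hat\beta_n=(2D_\rho I+o_P(1))^{-1}\nabla_\beta J_n(0).\tag{24}$$

*Step 3: the score.* Write $U=X_1$ and $V=(X_2,\ldots,X_m)^T$. Since $\nabla\Theta(0)=0$, Eq. (22) gives

$$\nabla J_n(0)=D\Psi(\Theta(0))\,\nabla\hat\Theta(0)+O_P(\eta_n^2).$$

Apart from the products of means, an observation $(y,u,v)$ contributes $v/n$ times the derivative of the population version of Eq. (23) in the direction

$$d\Sigma_{YU}=\bar k_y\otimes\bar k_u',\qquad d\Sigma_{UU}=\bar k_u'\otimes\bar k_u+\bar k_u\otimes\bar k_u',$$

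where the prime denotes differentiation in $u$. Here $\Sigma_{YU}=\iota^*M\iota$. With $h=h(\Sigma)$ and $\tilde W=(I-h\Sigma_{YU}h\Sigma_{UY})^{-1}h$, this derivative is

$$2\operatorname{tr}(\tilde W\,d\Sigma_{YU}\,h\,\Sigma_{UY})+\operatorname{tr}(\Sigma_{UY}\tilde W\Sigma_{YU}\,dh).$$

We have $\iota h\iota^*=R^2$ and $\iota\tilde W\iota^*=W$. The kernel of $\iota B\iota^*$ is $\langle\bar k_x,B\bar k_{x'}\rangle$, so the first term equals $2\partial_2F(y,u)$. For the second, put $P=(\Sigma+\lambda)^{-1}$. Then $h=P-\lambda P^2$, $dP=-P\,d\Sigma_{UU}\,P$ and $\lambda\iota P^2\iota^*=R-R^2$. The second term is therefore

$$2\partial_2\big[-RQR+(R-R^2)QR+RQ(R-R^2)\big](u,u)=-2\partial_2G(u,u).$$

We have shown that

$$\nabla J_n(0)=\frac2n\sum_{i=1}^nV_i\,\psi_\lambda(Y_i,U_i)+o_P(n^{-1/2}).\tag{25}$$

The vector $V$ is standard normal and independent of $(Y,U)$. The bounds on $D\Psi$ and $\Phi$ give $|\psi_\lambda|\le C/\lambda$. Since $\liminf v_\lambda>0$, the fourth-moment Lyapunov ratio is $O(1/(n\lambda^2))\to0$. The result follows from Eqs. (24) and (25). ■

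### A.4 Proof of Theorem 2

It remains to evaluate $v_\lambda$. For a function of $(y,u)$, write $\|\cdot\|_*$ for its $L^2$ norm under the law of $(Y,X_1)$.

**Proof of (a)** If $\rho<1/2$, then $s_1<s_0<s_0'$. Also $s_1'<s_0'$, since $w(\rho^2)>3/5$. Apply Eq. (15) to $F$ with $s\in(s_1,s_0)$, and to $G$ with $s\in(s_1',s_0')$. This gives a square integrable envelope for $\psi_\lambda$ that is independent of $\lambda$. Eq. (20) and dominated convergence complete the proof. ■

**Proof of (b)** At $\rho=1/2$ we still have $s_1<s_1'<s_0'$, so the contributions of $F_2$ and $G$ are bounded in $\|\cdot\|_*$. On the other hand,

$$\|\partial_2r_\rho\|_*^2=\frac{\rho^2}{(1-\rho^2)^2}\iint(y-\rho u)^2r_\rho(y,u)^3\gamma(y)\gamma(u)\,dy\,du.$$

By Eq. (12), the coefficient of $x_+^2$ in the exponent is $(2\rho-1)/(2+2\rho)=0$. The integral diverges, and Eq. (20) and Fatou's lemma give $\|\partial_2F_1\|_*\to\infty$. ■

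**Proof of (c)** We first show that $F_2$ and $G$ are negligible. By Eqs. (15) and (19), their contributions to $\|\psi_\lambda\|_*$ have exponents at most $(s_1-s_0')_+$ and $(s_1'-s_0')_+$. The first is no larger than the second. Now $\chi'\ge\chi'(0)$ on $[0,1]$, and $\chi'\le\frac43\chi'(0)$ on $[0,1/2]$. Also

$$\frac12-\frac\rho{1+\rho}=\frac{w(\rho)}2,\qquad w(\rho^2)-w(\rho)=\frac{2\rho}{1+\rho^2}\,w(\rho)\ge\frac45w(\rho).$$

Hence $s_1'-s_1<s_0'-s_0$, and both exponents are strictly less than $\kappa$. Eqs. (15) and (19) also give $\|\partial_2F_1\|_*\le\lambda^{-\kappa-o(1)}$. We need the matching lower bound.

Fix a small $\eta>0$, put $s=s_1-\eta$, and let

$$\Omega_{ij}=\int e^{t(s)x^2/2}\phi_i(x)\phi_j(x)\,dx.$$

Multiplication by $x$ has a nonnegative matrix in the basis $\phi_j$, so expansion of the exponential gives $\Omega_{ij}\ge0$. By Eq. (13), for small $z$,

$$\sum_j\Omega_{jj}z^j=C\{(1-z)(1-q^{-s}z)\}^{-1/2}.$$

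As in Lemma 6, it follows that $\Omega_{jj}\sim Cj^{-1/2}\mu_j^{-s}$.

The operator $F_1$ is positive semidefinite and preserves parity. Thus $F_1(x,x)$ is at least the diagonal of its restriction to odd functions. On these functions, Eq. (17) reduces to $Re_j=R_je_j$ with $R_j=\mu_j/(\mu_j+\lambda)$. Therefore

$$\int F_1(x,x)e^{t(s)x^2/2}\gamma(x)\,dx\ge\sum_{i,j\text{ odd}}R_i^2M_{ij}R_j^2\Omega_{ij}\ge\frac{c\,\lambda^{-\kappa+\eta}}{\log(1/\lambda)}.\tag{26}$$

Termwise integration is justified by $\sum_jR_j^2\Omega_{jj}^{1/2}<\infty$. For the last inequality, all terms are nonnegative by Lemma 6, and we keep one diagonal term with $\mu_j\asymp\lambda$.

Let $\omega(x)=e^{(1-t(s_1))x^2/2}=e^{x^2/(2+2\rho)}$. Since $s<s_1$, the function $\omega$ is integrable against the weight in Eq. (26). For small $\lambda$ there is consequently a point $x\ge0$ such that

$$F_1(x,x)\ge\lambda^{-\kappa+2\eta}\omega(x).$$

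Comparison with Eqs. (15) and (19) at the index $s_1+\eta$ shows that $x^2=O(\log(1/\lambda))$. We also have $F_1(0,0)=O(1)$, and the derivative of $F_1(x,x)$ is $2\partial_2F_1(x,x)$. By the mean value theorem, there is $x'\in[0,x]$ such that

$$\partial_2F_1(x',x')\ge2\lambda^{-\kappa+3\eta}\omega(x').$$

Consider the square of side $\lambda^{6\eta}$ centered at $(x',x')$. Eqs. (15) and (19) at the index $s_1$ bound the second derivatives of $F_1$ on this square by $\lambda^{-\kappa-2\eta}\omega(x')$. So $\partial_2F_1\ge\lambda^{-\kappa+3\eta}\omega(x')$ throughout the square, when $\lambda$ is small. The density of $(Y,X_1)$ there is at least $c\,\omega(x')^{-2}$. It follows that

$$\|\partial_2F_1\|_*\ge c\,\lambda^{-\kappa+9\eta}.$$

As $\eta$ is arbitrary, $\|\psi_\lambda\|_*=\lambda^{-\kappa+o(1)}$. ■

### A.5 Proof of Theorem 3

Put $h_0(x)=x/(x+\lambda_0)^2$. The modified estimator maximizes Eq. (23) with $h_0(\hat\Sigma_{YY})$ in place of $h(\hat\Sigma_{YY})$.

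**Proof of (a)** Since $X$ is bounded, the kernel features have bounded derivatives in $b$. The Sobolev argument for Eq. (22) shows that the unnormalized covariance operators have Hilbert–Schmidt error $O_P(n^{-1/2})$, uniformly in $b$. By the resolvent identity, $h$ has operator Lipschitz constant at most $3/\lambda^2$ on positive operators. Hence the empirical version of

$$Z_{b,\lambda}=h_0(\Sigma_{YY})^{1/2}\,\Sigma_{YU}h(\Sigma_{UU})\Sigma_{UY}\,h_0(\Sigma_{YY})^{1/2}$$

has trace norm error $o_P(1)$, uniformly in $b$. Both versions lie between $0$ and $(1+\lambda_0)^{-2}I$, where $-\log\det(I-Z)$ is Lipschitz in trace norm. The empirical contrast is thus uniformly close to the population contrast.

Because $\mathcal H$ is dense in $L^2$ of any probability measure, $\Sigma_{YU}h(\Sigma_{UU})\Sigma_{UY}$ increases, as $\lambda\downarrow0$, to the covariance operator $N_b$ of $E[k(\cdot,Y)\mid b^TX]$. Let $J_\infty(b)$ be the corresponding limit of the contrast. For the effective direction $b_0$, the decomposition of variance gives $0\le N_{b_0}-N_b\le\Sigma_{YY}$. Since $h_0(\Sigma_{YY})$ and $\Sigma_{YY}$ have the same null space, $J_\infty(b)\le J_\infty(b_0)$, with equality only if $N_b=N_{b_0}$. In that case $E[k(\cdot,Y)\mid b^TX]=E[k(\cdot,Y)\mid X]$ almost surely. The Gaussian kernel mean determines a distribution (Fukumizu, Bach and Jordan, 2003, Theorem 6), so $b=\pm b_0$.

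The function $J_\infty$ is continuous. Indeed, let $p_b$ be the density of $b^TX$, and let $g_b(u)=p_b(u)E[k(\cdot,Y)\mid b^TX=u]$. Both depend continuously on $b$ in $L^1$, by continuity of rotations in $L^1$. Up to a constant operator, $N_b=\int g_b\otimes g_b/p_b$, and the map $(p,g)\mapsto g\otimes g/p$ is Lipschitz in trace norm on $\|g\|\le p$.

The population contrast is at most $J_\infty$ everywhere and converges to it at $b_0$. This proves consistency. Finally, if $Y$ takes two values, Eq. (1) equals $1-r^2\|\hat R_be\|_n^2$, where $e$ is the standardized class indicator and $r$ is the nonzero eigenvalue of $\hat R_Y$. Its minimizers do not depend on $r$, so the two contrasts have the same minimizers. ■

**Proof of (b)** The derivation of Eqs. (24) and (25) applies with $\lambda_0$ in the response block. Let $R_Y$ be the operator $R$ at $\lambda_0$. The limit $\mathcal J_0$ becomes $-\log\det(I-R_YM_{z^2}R_Y)$, which is even in $z$ and has a positive derivative on $(0,1)$. The limiting Hessian in Eq. (24) is therefore again nonsingular. The score is given by Eq. (18), with $W=\iota\tilde W\iota^*$ and $\|\tilde W\|\le C/\lambda_0$.

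The operator $M$ is an average of translations followed by the map $f\mapsto f(\rho\,\cdot)$. Since $\|f\|_{\mathcal H}^2$ is proportional to $\int|\hat f(\tau)|^2e^{\sigma^2\tau^2/4}d\tau$, it follows that $M$ is bounded on $\mathcal H$. Also $M\iota=\iota M$, and $\iota:\mathcal H\to\mathcal H^s$ is bounded for $s<1$. Hence $|WM|_s$ and $|MWM|_s$ are bounded uniformly in $\lambda$, and by Lemma 7 so are $|F|_s$ and $|G|_s$. Taking $s\in(s_1',1)$ in Eq. (15) gives $\|\psi_\lambda\|_*=O(1)$. Eqs. (24) and (25) then give an error of order $O_P(n^{-1/2})$. ■
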